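# Federated Online Learning of Sparse Subgroup Models: A Time-Uniform Oracle Property with Few Observations per Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ data streams that follow $s$-sparse generalized linear models in dimension $p$ and form unknown subgroups. Li et al. (2025) showed that an oracle estimator is a local minimizer of a penalized renewable loss. Their conditions, however, allow models in which no method can find the subgroups. We construct a one-pass, polynomial-time federated estimator and prove its oracle property simultaneously over all batches, whatever their sizes. We assume sub-Gaussian data, smooth links, well-conditioned Hessians, bounded coefficient norms, and known bounds on the sparsity and the subgroup sizes. For a bounded number of balanced subgroups at distance $d_2$, the partition is exact once each source has of order
$$d_2^{-2}\left\{\log K+s\sqrt{\log p/K}+s\log p/K\right\}$$
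observations, up to an iterated logarithm of time. This can be far fewer than $s$. Under a minimal signal condition on the pooled sample, the supports are also exact and the oracle rate is attained. For $s\le p^{1/2-\alpha}$, the first and third terms are necessary for every estimator, and the second is matched by a lower bound for low-degree polynomial tests.

## 1. Introduction

Institutions that collect similar records often cannot exchange them, and cannot retain them for long. Federated online learning addresses both constraints by updating models from transmitted summaries as data arrive. Collaboration matters most when a single source holds too little data to fit its own model. In that situation it is also hardest to decide which sources should collaborate.

Li et al. (2025) model this problem by latent subgroups that share sparse coefficients. Their main result, Theorem 2, concerns a given batch $b$ and diverging batch sizes. It states that an estimator knowing the subgroups and supports converges at rate $(s/\bar N_b)^{1/2}$, where $\bar N_b$ is the smallest pooled subgroup sample size. It also states that this estimator is, with probability tending to one, a local minimizer of their nonconvex objective.

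Two difficulties remain. First, their signal conditions must hold from the first batch onward, whereas a growing stream should eventually reveal any fixed signal. Second, the theorem does not say how to find the right local minimizer. Under their conditions this can be impossible (Section 4.3). Existing guarantees for computable sparse clustered estimators avoid the problem by giving each source enough data to succeed alone.

We address both difficulties for random designs satisfying Conditions 1–3 below.

* Theorem 1 bounds the error of every source at every batch, without a separation or minimal signal condition.
* Theorem 2 shows that the computed estimator equals an online oracle at every batch where explicit cumulative sample size conditions hold. With boundedly many balanced subgroups and $K\gtrsim s^2\log p$, subgroup recovery needs only $O(\log K/d_2^2)$ observations per source, up to an iterated logarithm. Estimating each source separately needs order $s\log p/d_2^2$.
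* Theorems 3 and 4 give statistical and low-degree lower bounds. They match our separation condition up to constants in the regimes listed in Section 4.3.

The main step is to construct a small sparse subspace that nearly captures the average gradient of every subgroup before any subgroup has been identified. Each source can then estimate its coefficients within that subspace from very little data.

## 2. Literature Review

### 2.1. Federated learning and multisource data analysis

Chen et al. (2024) and Yang et al. (2025) recover subgroups of sparse regressions from static data. Both require local sample sizes exceeding $s\log p$.

Small local samples were studied for dense linear regression by Kong et al. (2020) and Jain et al. (2023), using a number of sources at least of order $p$. We borrow from Jain et al. the idea of projecting gradients onto a subspace estimated from all sources. Their local sample size depends more mildly on the number of subgroups than ours. They do not treat sparsity, streams, or variable selection.

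Screening coordinates before a spectral step goes back to Johnstone and Lu (2009). Löffler et al. (2020) and Even et al. (2025) establish computational thresholds for sparse Gaussian location mixtures. Arpino and Venkataramanan (2023) do so for sparse regression mixtures with one observation per source. Our lower bounds follow this line and use the method surveyed by Kunisky et al. (2019). In our setting a gradient is multiplied by an unknown source-specific Hessian, so it is neither sparse nor common to a subgroup.

### 2.2. Online learning

Renewable estimation (Luo and Song 2020) was extended to sparse models by Luo et al. (2023), with constants that grow exponentially in the number of batches. Gao et al. (2026) remove this growth for the lasso, including in a distributed setting, when every local batch has size $\gtrsim s\log p$. Ham et al. (2026) show that computed nonconvex online estimators coincide with oracle estimators. These papers assume a single coefficient vector.

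Our pooled stages use epochs of growing length (Agarwal et al. 2012), decreasing thresholds (Ndaoud 2020), and the thresholding map of the minimax concave penalty (Zhang 2010).

## 3. Methodology

### 3.1. Data and Model

Source $k\in[K]$ receives $n_{u,k}\ge1$ observations in batch $u$, where the batch sizes are deterministic. All observations are independent, and those from source $k$ are copies of $(x,y)\in\mathbb R^p\times\mathbb R$ with
$$y=\mu(x^\top\beta^{(k)})+\epsilon,\qquad E(\epsilon\mid x)=0 .$$
The covariate and error distributions may vary across sources, even within a subgroup.

The distinct coefficient vectors are $\xi^{(1)},\dots,\xi^{(G)}$. They have supports $\mathcal A_g$ and define the partition $\mathcal G=\{\mathcal G^{(1)},\dots,\mathcal G^{(G)}\}$ of the sources. We are given $s\le p$ and $m$ such that $|\mathcal A_g|\le s$ and $|\mathcal G^{(g)}|\ge m$ for all $g$. The number $G$ is unknown.

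We use $\min_k n_{u,k}$ observations per source from batch $u$, and measure time by
$$t_b=\sum_{u\le b}\min_k n_{u,k}.$$
Under the balance assumption of Li et al., $t_b$ has the order of each source's cumulative sample size.

For a block of observations, let $\widehat U(\theta)$ be the block average of $x\{\mu(x^\top\theta)-y\}$. Each block is used for one such gradient. A block may be part of a batch or span many batches.

### 3.2. Computational Algorithm

Fix $\delta\in(0,1)$. For $\ell\ge1$, define $\zeta_\ell=\log(eK\ell/\delta)$, $L_\ell=\zeta_\ell+\log p$, and
$$\Lambda_\ell=\min\left\{\frac Km+\zeta_\ell+\frac{s\left(\sqrt{KL_\ell}+L_\ell\right)}{m},\ \ sL_\ell\right\}.\tag{1}$$

With $R,\kappa,\bar\kappa$ from Condition 2, put
$$\gamma=1/\bar\kappa,\quad \rho=1-\kappa/\bar\kappa,\quad \rho_1=\frac{1+\rho}2,\quad \rho_2=\frac{1+\rho_1}2,\quad \eta=\frac{\rho_1^2-\rho^2}2,\quad r=\Big\lceil\frac{9K}{\eta^2m}\Big\rceil .$$
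Let $J$ be the least positive integer with $(J+1)\rho_1^{J-1}\le1/24$. Let $\Pi$ be the projection onto $\mathbb B=\{\theta:\|\theta\|\le2R\}$, and $P_W$ the projection onto a subspace $W$. The tuning constants $C_1,C_2,C_0$ are taken sufficiently large, in that order.

Epoch $\ell=1,2,\dots$ has target accuracy $R_\ell=R2^{-\ell}$. It uses $(4J+3)n_\ell$ new observations per source, where $n_\ell=\lceil C_04^\ell\Lambda_\ell\rceil$. Each source has a pilot $\theta_k$, initially zero.

**Stage I. Shared descent.** Let $W$ be the span of the pilots and $T$ the union of their supports. Repeat the following $J$ times. Each source sends four gradients at $\theta_k$, computed from new blocks of size $n_\ell$. These form $p\times K$ matrices $\widehat\Gamma_1,\dots,\widehat\Gamma_4$. The server then performs three operations.

1. It adds to $T$ the $\min(sr,p)$ indices $j$ with the largest values of $\widehat M_j=\sum_k\widehat\Gamma_{1,jk}\widehat\Gamma_{2,jk}$.
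2. It restricts $\widehat\Gamma_3$ to the rows in $T$ and adds to $W$ the $r$ leading left singular vectors (all of them if there are fewer), padded with zeros.
3. It sets $\theta_k\leftarrow\Pi(\theta_k-\gamma P_W\widehat\Gamma_{4,\cdot k})$.

If $sL_\ell$ is the smaller expression in (1), these iterations are instead run for each source alone, with $K=m=1$ in the definition of $r$.

Next, keep the $s$ largest entries of each $\theta_k$ in absolute value, and visit the sources in order. A source joins the first existing representative within distance $2R_\ell/3$. If there is none, it becomes a representative. This defines the estimated partition. Each pilot is then replaced by that of its representative.

**Stage II. Pooled selection.** Within an estimated subgroup, pool the next $n_\ell$ observations per source, ordered by time and then by source. Call their number $N$. Split them into blocks of sizes
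$$N_i=\lfloor(1-\rho)\rho^iN\rfloor,\qquad i=I,I-1,\dots,0,$$
where $I$ is the largest index with $N_I\ge1$. Starting from zero, update on successive blocks by
$$\theta\leftarrow\Pi\,\varphi_i\{\theta-\gamma\widehat U(\theta)\},\tag{2}$$
where $\varphi_i$ is soft thresholding at $\tau_i=C_1\sqrt{(L_\ell+i)/N_i}$. Call the result $\widetilde\xi$.

Split another $N$ observations into $J_1=1+\lceil\log(2\sqrt s)/\log(1/\rho_2)\rceil$ blocks of size $N'=\lfloor N/J_1\rfloor$. Starting from $\widetilde\xi$, apply (2) with $\varphi_i$ replaced by the coordinatewise map
$$F_\lambda(z)=\operatorname{sign}(z)\min\Big\{|z|,\ \frac{a(|z|-\lambda)_+}{a-1}\Big\},$$
where
$$a=\frac{\rho_1}{\rho_1-\rho},\qquad \lambda=C_2\Big(\sqrt{\frac{L_\ell}{N'}}+\frac s{N'}\Big).$$
The support of the last iterate is the selected set.

**Stage III. Refitting.** On another $N$ observations, run (2) from zero with block sizes $N_i$, taking $\varphi_i$ to be restriction to the selected set. Source $k$ reports this refit if it lies within $2R_\ell$ of its pilot, and reports the pilot otherwise.

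The estimator $\widehat{\mathbf B}_b=(\widehat\beta_b^{(k)})_{k\le K}$ is the output of the last epoch completed by batch $b$. It is zero until the first epoch ends.

The computation takes polynomial time. Pooled gradients are sums of local gradients, so observations remain at their sources. A source stores two $p$-vectors and sends $O(\log^2(2Kt_b))$ vectors in total. The method of Li et al. stores a $p\times p$ matrix per source and communicates at every batch.

## 4. Theoretical properties

### 4.1. Notations and Definitions

Norms without subscripts are Euclidean or operator norms. Let $d_1$ be the smallest absolute nonzero coefficient, with $d_1=R$ if there is none. Let $d_2=\min_{g\ne g'}\|\xi^{(g)}-\xi^{(g')}\|$, with $d_2=2R$ if $G=1$. Put $\bar N_b=t_b\min_g|\mathcal G^{(g)}|$.

Write $\Lambda[b]$ and $L[b]$ for $\Lambda_\ell$ and $L_\ell$ evaluated at $\ell=\log(et_b)$. They depend on time only through $\log\log(et_b)$.

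The *subgroup-sparsity-oracle* estimator $\widehat{\mathbf B}^{or}_b$, with subgroup columns $\widehat\xi_b^{or(g)}$, is the Stage III refit computed with the true partition and supports. As in Li et al., it is the online method's own estimator when the structure is known.

### 4.2. Non-asymptotic properties

**Condition 1.** For every source and unit vector $u$, $\|u^\top x\|_{\psi_2}\le C_x$ and $\|\epsilon\|_{\psi_2}\le C_x$.

**Condition 2.** There are constants $R>0$ and $0<\kappa<\bar\kappa$ such that $\|\beta^{(k)}\|\le R$ and
$$\kappa I\preceq E_k\{\mu'(x^\top\theta)xx^\top\}\preceq\bar\kappa I\qquad\text{for all }k\text{ and }\theta\in\mathbb B .$$

**Condition 3.** The inverse link satisfies $|\mu'|\le C_\mu$ and $|\mu''|\le C_\mu$.

These conditions cover linear and logistic regression with well-conditioned sub-Gaussian covariates and bounded coefficient norms. Condition 2 constrains inactive covariates more than Li et al. do. Some such constraint is needed for selection, since their conditions permit an inactive covariate to duplicate an active one. All constants $C$ below depend only on the constants in Conditions 1–3.

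**Theorem 1.** *Under Conditions 1–3, with probability at least $1-\delta$,*
$$\max_{k\le K}\|\widehat\beta_b^{(k)}-\beta^{(k)}\|^2\le C\,\frac{\Lambda[b]}{t_b}\qquad\text{for all }b\ge1 .$$

This bound holds before the subgroups become distinguishable, and also when $t_b<s$. The next theorem is our main result.

**Theorem 2.** *Under Conditions 1–3, with probability at least $1-\delta$, statements (1) and (2) hold simultaneously for all $b$ satisfying*
$$t_b\,d_2^2\ge C\Lambda[b].\tag{3}$$

*(1) The estimated partition equals $\mathcal G$, and the Stage II estimates satisfy*
$$\max_g\|\widetilde\xi^{(g)}-\xi^{(g)}\|^2\le CsL[b]/\bar N_b .$$

*(2) Suppose in addition that*
$$\bar N_b\ge C\log(2s)\left(\frac{L[b]}{d_1^2}+\frac{s}{d_1}\right).\tag{4}$$
*Then the selected sets are exactly the $\mathcal A_g$, and $\widehat{\mathbf B}_b=\widehat{\mathbf B}_b^{or}$.*

*(3) Moreover, for each $b$ satisfying (3), each $g$, and each $z\ge1$,*
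$$\Pr\left\{\|\widehat\xi_b^{or(g)}-\xi^{(g)}\|^2>C\,\frac{|\mathcal A_g|+z}{|\mathcal G^{(g)}|\,t_b}\right\}\le4e^{-z}.$$

Parts (2) and (3) give the rate $\{(s+\log G)/\bar N_b\}^{1/2}$ for the computed estimator. For bounded $G$, this is the rate Li et al. obtain for a local minimizer. Batches may now have size one, and their number is unrestricted. For any fixed model, (3) and (4) eventually hold forever.

Li et al. require $\bar N_1d_1^2\gg s+\log(pK)$ at the first batch, whereas (4) concerns only the current cumulative sample. To compare their sizes, let $s$ be the largest support size, so that $sd_1^2\le R^2$. Then (4) follows from $\bar N_bd_1^2\gtrsim s+L[b]\log(2L[b])$.

If computation is unrestricted, the square-root term in (1) can be removed for balanced subgroups.

**Proposition 1.** *Under Conditions 1–3, a one-pass variant that searches exhaustively over supports satisfies Theorems 1 and 2 with $\Lambda_\ell$ replaced by*
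$$\Lambda_\ell^\circ=K/m+\zeta_\ell+sKL_\ell/m^2 .$$

### 4.3. Lower bounds

For $0<\Delta\le1/2$, let $\mathcal P(\Delta)$ be the class of linear models with the following properties:

* $x\sim N(0,I_p)$, and the errors are independent of $x$ and Gaussian with variances in $[3/4,1]$;
* the coefficients are $s$-sparse with norm at most one;
* every subgroup has at least $m$ sources, and $d_2\ge\Delta$, with $G=1$ allowed.

Each source has $t$ observations, all available centrally. Assume $K\ge8$ and $p\ge4s^2$, and put $h=\log(p/s^2)$.

**Theorem 3.** *Suppose $m\le K/2$ and*
$$t\Delta^2\le\max\Big\{\frac{\log K}8,\ \frac{sh}{4m}\Big\}.$$
*Then every estimator of the partition fails with probability at least $1/4$ on some model in $\mathcal P(\Delta)$.*

The proof also explains why the conditions of Li et al. cannot ensure recovery. Fix $b$ and $p$, and take Rademacher covariates, $s=1$, two equal subgroups, and $d_2=t_b^{-1/2}$. Their Conditions 1–6 can be met as $K$ and the batch size diverge, because they require only $d_2\gg(s/\bar N_u)^{1/2}$ for $u\le b$. Yet by (12) below, the worst-case failure probability of every estimator tends to one. Their existence statement is not contradicted, but the local minimizer it describes cannot then be identified from data.

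Exact recovery yields a test of one subgroup against several. The next theorem concerns this test. Let $Q$ be the model with all coefficients zero and unit error variance.

**Theorem 4.** *Suppose $m\le K/6$, and put $\psi=\log\{1+\sqrt{Kh}/(8m)\}$. Let $D\ge1$ be an integer and assume*
$$t\ge\psi,\qquad t\Delta^2\le\frac{s\psi h}{8D}.$$
*There is a mixture $P$, placing weight at least $1-3e^{-m/4}$ on three-subgroup models in $\mathcal P(\Delta)$, such that every polynomial $f$ of the data with degree at most $2D$ satisfies*
$$(E_Pf-E_Qf)^2\le\frac{s}{\sqrt p-s}\operatorname{Var}_Q(f).$$

To compare the bounds, fix $\delta$ and $\alpha>0$. Suppose $s\le p^{1/2-\alpha}$, $\log t\le K$, $m\le K/6$, $m\to\infty$, and $D\asymp\log p$. The thresholds for $td_2^2$ then have the following orders.

| Regime | Sufficient in polynomial time | Matching lower bound |
|---|---|---|
| $m\asymp K$ | $\log K+s\sqrt{\log p/K}+s\log p/K$ | Theorem 3 for the outer terms; Theorem 4 for the middle term when it dominates |
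| $m\ge\sqrt{K\log p}$ and $K\le\min(p,s^2\log p)$ | $\log K+s\sqrt{K\log p}/m+s\log p/m$ | As above |
| $m\le K^{1/2-\alpha}$ and $\log p\lesssim\log K$ | $s\log K$ | Theorem 4, for $t\ge\psi$ |

In the first row, Proposition 1 and Theorem 3 show that the statistical threshold has order exactly $\log K+s\log p/K$. Our polynomial-time method attains it when $K\lesssim\log p$ or $K\gtrsim s^2\log p$.

Theorem 4 is unconditional for polynomial tests. It is evidence, rather than proof, of hardness for all efficient algorithms.

## 5. Discussion and Conclusions

Under Conditions 1–3, sources can discover their subgroups before any of them could fit its own sparse model. Once (3) and (4) hold, the computed estimator agrees with the online oracle at every batch where they continue to hold.

Several questions remain. The tuning uses $s$, $m$, and the model constants. Sample splitting preserves rates but not the efficient asymptotic variance. The lower bounds concern separation uniformly over signal strengths, and we do not claim that (4) is optimal or that (1) is optimal outside the listed regimes. The study is theoretical, and the numerical behavior of the method remains to be examined.

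## Supplementary Material

Within an epoch we drop the subscript from $n,\zeta,L,\Lambda$, and put
$$\omega=\sqrt{\Lambda/n}\le R_\ell/(R\sqrt{C_0}).$$
Note that $\Lambda\ge\max(\zeta,sL/m)$.

"With high probability" means that deviation levels are taken to be large constant multiples of $\zeta$ or $L$. Union bounds over sources, coordinates, and steps then give total failure probability at most $\delta/(2\ell^2)$ in epoch $\ell$. Concentration is always applied conditionally on earlier blocks.

We use standard facts from Vershynin (2018, Chapters 2 and 4):

* Products of sub-Gaussian variables satisfy $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$.
* Independent centered variables satisfy $\|\sum X_i\|_{\psi_2}^2\le C\sum\|X_i\|_{\psi_2}^2$.
* By Bernstein's inequality, a sum of $n$ independent centered variables with $\psi_1$ norms at most one has absolute value at most $C(\sqrt{nz}+z)$ with probability at least $1-2e^{-z}$.
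* The unit sphere of $\mathbb R^d$ has a $1/4$-net of size at most $9^d$.

### S1. Gradients

For a block drawn from a subgroup with coefficient $\xi$, write $U(\theta)=E\widehat U(\theta)$ and $Z(\theta)=\widehat U(\theta)-U(\theta)$. Then $U(\xi)=0$, and the Jacobian of $U$ is symmetric with eigenvalues in $[\kappa,\bar\kappa]$ on $\mathbb B$. Therefore, on $\mathbb B$,
$$\theta\mapsto\theta-\gamma U(\theta)\text{ is }\rho\text{-Lipschitz},\qquad\|U(\theta)\|\le\bar\kappa\|\theta-\xi\|.\tag{5}$$
Let $H$ be the Jacobian at $\xi$. Taylor's formula and $E\{|u^\top x|(v^\top x)^2\}\le C\|u\|\|v\|^2$ give
$$\|U(\xi+v)-Hv\|\le C\|v\|^2.\tag{6}$$

**Lemma 1.**

*(a) Fix $\theta,\theta'\in\mathbb B$, a subspace $V$, and $z\ge1$. For a block of size $n$, put $\upsilon=(\dim V+z)/n$. Each of the following holds with probability at least $1-2e^{-z}$:*
$$\|P_VZ(\theta)\|\le C(\sqrt\upsilon+\upsilon),\qquad\|P_V\{Z(\theta)-Z(\theta')\}\|\le C(\sqrt\upsilon+\upsilon)\|\theta-\theta'\|.$$

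*(b) Let each source supply a block of size $n\ge\log K$, with gradient noise $Z_k$ at a fixed point of $\mathbb B$. There are independent vectors $\widetilde Z_k$, each a function of its own block, with $\Pr(\widetilde Z_k\ne Z_k)\le e^{-n}$ and $\|E\widetilde Z_k\|\le C/\sqrt{nK}$, such that*
$$\Big\|\sum_kc_k\,u^\top\widetilde Z_k\Big\|_{\psi_2}\le C/\sqrt n\qquad\text{for all unit }u\in\mathbb R^p,\ c\in\mathbb R^K.\tag{7}$$

*Proof.* The residual $\mu(x^\top\theta)-y$ has $\psi_2$ norm at most $C$. The difference $\mu(x^\top\theta)-\mu(x^\top\theta')$ has $\psi_2$ norm at most $C\|\theta-\theta'\|$. Part (a) follows from Bernstein's inequality and a net.

For (b), let $\Omega_k$ be the event that the mean squared residual in block $k$ is at most a large constant. Markov's inequality for the exponential of the sum of squares gives $\Pr(\Omega_k^c)\le2^ne^{-2n}\le e^{-n}$. Put $\widetilde Z_k=Z_k1_{\Omega_k}$. By Cauchy–Schwarz,
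$$|u^\top\widetilde Z_k|\le C\Big\{n^{-1}\sum_i(u^\top x_i)^2\Big\}^{1/2}+C .$$
The same Markov bound gives $\Pr(|u^\top\widetilde Z_k|>v)\le e^{-cnv^2}$ for $v$ above a constant. For smaller $v$, Bernstein's inequality for $Z_k$ gives the bound $2e^{-cnv^2}$. Hence $\|u^\top\widetilde Z_k\|_{\psi_2}\le C/\sqrt n$.

Next,
$$|Eu^\top\widetilde Z_k|=|E(u^\top Z_k1_{\Omega_k^c})|\le Cn^{-1/2}e^{-n/2}\le C/\sqrt{nK}.$$
Centering and summing proves (7), since $\|c\|_1\le\sqrt K$. ∎

Part (b) gives sub-Gaussian bounds even when $n$ is much smaller than $s$ and $\log p$. Since $n\ge C_0\zeta$, all $\widetilde Z_k$ equal $Z_k$ with high probability.

### S2. Analysis of Stage I

**Lemma 2.** *Suppose the pilots entering epoch $\ell$ lie in $\mathbb B$, are $s$-sparse, take at most $G$ distinct values, and have errors at most $R_{\ell-1}$. With high probability, the same holds after Stage I with $R_\ell$ in place of $R_{\ell-1}$. On this event, the estimated partition is $\mathcal G$ if $d_2>4R_\ell/3$.*

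*Proof.* First suppose that the first expression in (1) attains the minimum. Then $K\le m^2L$, so
$$sK/m^2\le s\sqrt{KL}/m\le\Lambda .$$
Since $G\le K/m$ and $J$ is constant, throughout the stage we have
$$\dim W\le CK/m,\qquad|T|\le CsK/m .$$
Moreover, $W$ contains the pilots, and its vectors are supported on $T$.

Consider one iteration. Let $\Gamma$ be the matrix of population gradients $U_k=U_k(\theta_k)$. Define
$$\alpha^2=\max_g\frac1{|\mathcal G^{(g)}|}\sum_{k\in\mathcal G^{(g)}}\|\theta_k-\xi^{(g)}\|^2,\qquad \bar e=\max_k\|\theta_k-\beta^{(k)}\|.$$
By (5), $\|\Gamma\|_F\le\bar\kappa\sqrt K\,\alpha$.

*Step 1: screening.* Put $M_j=\sum_k\Gamma_{jk}^2$. With $Z_i=\widehat\Gamma_i-\Gamma$,
$$\widehat M_j-M_j=\sum_k\Gamma_{jk}(Z_{1,jk}+Z_{2,jk})+\sum_kZ_{1,jk}Z_{2,jk}.$$
Replace the noise by its truncation from Lemma 1(b). By (7), the first sum has absolute value at most $C\sqrt{M_jL/n}$ with high probability. The second has independent terms with $\psi_1$ norms at most $C/n$ and absolute means at most $C/(nK)$. Bernstein's inequality thus gives, for all $j$,
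$$|\widehat M_j-M_j|\le M_j/2+\nu,\qquad\nu=C(\sqrt{KL}+L)/n .$$

If some index is not selected, then one of the $sr$ selected indices, say $i$, has $M_i\le\|\Gamma\|_F^2/(sr)$. Every $j$ outside the updated $T$ satisfies $\widehat M_j\le\widehat M_i$. Hence
$$M_j\le3\|\Gamma\|_F^2/(sr)+4\nu\qquad(j\notin T).\tag{8}$$

*Step 2: the subspace captures every subgroup gradient.* The updated $T$ is independent of the third block. By (7) and nets of two spheres, with high probability,
$$\|Z_{3,T}\|^2\le C(|T|+K+L)/n\le Cm\omega^2 .$$

Fix a subgroup with coefficient $\xi$, and let $\bar U$ be the average of its $U_k$. Then $\bar U=\Gamma c$ for some $c$ with $\|c\|\le m^{-1/2}$. For the updated $W$, put $w=(I-P_W)\xi$. Since $W$ contains the pilots, $\|w\|\le\alpha$.

The vector $w_{T^c}=\xi_{T^c}$ is $s$-sparse, and $\bar U_j^2\le M_j/m$. By (8) and $s\nu/m\le C\omega^2$,
$$|\bar U_{T^c}^\top w_{T^c}|\le\Big(\frac{\sqrt3\,\|\Gamma\|_F}{\sqrt{rm}}+C\omega\Big)\|w\|.$$

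The vector $w_T$ is orthogonal to the singular vectors just added. Weyl's inequality therefore gives
$$\|\Gamma_T^\top w_T\|\le\{\sigma_{r+1}(\widehat\Gamma_{3,T})+\|Z_{3,T}\|\}\|w\|\le\Big(\frac{\|\Gamma\|_F}{\sqrt r}+2\|Z_{3,T}\|\Big)\|w\|.$$
Combining the two parts and using the choice of $r$, we obtain
$$\gamma|\bar U^\top w|\le(\eta\alpha+C\omega)\alpha.\tag{9}$$

*Step 3: contraction.* For $k$ in this subgroup, put $v_k=\theta_k-\xi$. Then $(I-P_W)v_k=-w$. Expanding the square and using (5),
$$\|v_k-\gamma P_WU_k\|^2\le\|v_k-\gamma U_k\|^2-2\gamma U_k^\top w\le\rho^2\|v_k\|^2-2\gamma U_k^\top w .$$
By (9), the subgroup average of the right side is at most $\rho_1^2\alpha^2+C\omega\alpha$.

For individual sources, the identity $v_k-\gamma P_WU_k=P_W(v_k-\gamma U_k)-w$ gives
$$\|v_k-\gamma P_WU_k\|\le\rho\bar e+\alpha .$$

The updated $W$ is independent of the fourth block. Lemma 1(a) therefore bounds every $\|P_WZ_{4,\cdot k}\|$ by $C\omega$ with high probability. The map $\Pi$ is nonexpansive and preserves $W$. Consequently, the new errors satisfy
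$$\alpha_{\rm new}\le\rho_1\alpha+C\omega,\qquad\bar e_{\rm new}\le\rho\bar e+\alpha+C\omega .$$
After $J$ iterations, for large $C_0$,
$$\bar e\le(J+1)\rho_1^{J-1}R_{\ell-1}+C\omega\le R_\ell/6 .$$

If instead $\Lambda=sL$, apply Steps 1–3 to each source with $K=m=1$, keeping the values of $\zeta$ and $L$. Every noise term is then at most $C\sqrt{sL/n}=C\omega$, and the same conclusion follows.

*Step 4: merging.* Keeping the $s$ largest entries gives a nearest $s$-sparse vector, so the errors become at most $R_\ell/3$. Sources in one subgroup are now within $2R_\ell/3$ of each other. Thus each subgroup has at most one representative, and the replaced pilots have errors at most $R_\ell$.

If $d_2>4R_\ell/3$, sources in different subgroups are more than $2R_\ell/3$ apart. The partition is then exact. ∎

### S3. Analysis of Stages II and III

Here the stages are run on a true subgroup, with coefficient $\xi$, support $\mathcal A$, and $N=|\mathcal G^{(g)}|n$. They coincide with the actual computation whenever Stage I returns $\mathcal G$.

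**Lemma 3.** *With high probability, $\|\widetilde\xi-\xi\|\le C\sqrt{sL/N}$. For $z\ge1$, the refit on $\mathcal A$ has error at most $C\sqrt{(|\mathcal A|+z)/N}$ with probability at least $1-4e^{-z}$.*

*Proof.* Consider soft thresholding on a block with $N_i\ge L+i$. For large $C_1$, Lemma 1(a) gives $\gamma\|Z\|_\infty\le\tau_i$ on all such blocks with high probability. Thus $\|\varphi_i(\xi-\gamma Z)-\xi\|\le2\sqrt s\,\tau_i$. Since $\varphi_i$ and $\Pi$ are nonexpansive, (5) gives
$$\|\theta_{\rm new}-\xi\|\le\rho\|\theta-\xi\|+C\sqrt{s(L+i)/N_i}.$$
This also holds when $N_i<L+i$, because every error is at most $3R$.

We have $N_i\ge(1-\rho)\rho^iN/2$ and $\rho^{I+1}\le C/N$. The final error is therefore at most
$$\frac CN+C\sum_{i\ge0}\rho^{i/2}\sqrt{\frac{s(L+i)}N}\le C\sqrt{\frac{sL}N}.$$

For the refit, the error after a step is at most $\rho\|\theta-\xi\|+\gamma\|Z_{\mathcal A}\|$, and also at most $3R$. Lemma 1(a) at level $z+i$ gives the same recursion with $|\mathcal A|+z+i$ in place of $s(L+i)$. The failure probabilities sum to at most $\sum_i2e^{-z-i}\le4e^{-z}$. ∎

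**Lemma 4.** *If $d_1\ge C_3\lambda$ for a sufficiently large constant $C_3$, then Stage II selects exactly $\mathcal A$ with high probability.*

*Proof.* Since $d_1\le R$, we can make $(s+L)/N'$ smaller than any given constant by increasing $C_3$. Let $P_{\mathcal A}$ denote restriction to $\mathcal A$. Index the blocks by $j=0,\dots,J_1-1$. On these blocks, define an auxiliary sequence by
$$\theta_0^\circ=\xi,\qquad w_j^\circ=\theta_j^\circ-\gamma\widehat U_j(\theta_j^\circ),\qquad\theta_{j+1}^\circ=\Pi P_{\mathcal A}w_j^\circ .$$
Put $v_j=\theta_j^\circ-\xi$ and $Z_j^\circ=Z_j(\theta_j^\circ)$.

*Step 1: the auxiliary sequence.* By (5) and Lemma 1(a), with high probability,
$$\|P_{\mathcal A}w_j^\circ-\xi\|\le C\sqrt{(s+L)/N'}\le R\qquad\text{for all }j.$$
Hence $\Pi$ is inactive, and the same bound holds for $\|v_j\|$. By (6),
$$w_j^\circ-\xi=(I-\gamma H_j)v_j-\gamma(Z_j^\circ+q_j),\qquad\|q_j\|\le C(s+L)/N',$$
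where the block Hessians $H_j$ are deterministic. Iterating gives
$$w_j^\circ-\xi=-\gamma\sum_{i\le j}A_{ji}(Z_i^\circ+q_i),$$
where $A_{jj}=I$ and
$$A_{ji}=(I-\gamma H_j)P_{\mathcal A}\cdots(I-\gamma H_{i+1})P_{\mathcal A}.$$
These matrices are deterministic and satisfy $\|A_{ji}\|\le\rho^{j-i}$.

Apply Lemma 1(a) to the span of each of their rows. There are at most $pJ_1^2\le Cp^3$ rows. For large $C_2$, with high probability,
$$\|w_j^\circ-\xi\|_\infty\le C\Big(\sqrt{\frac L{N'}}+\frac{s+L}{N'}\Big)\le\frac\lambda4\qquad\text{for all }j.\tag{10}$$

*Step 2: coupling.* Let $\theta_j$ be the actual iterate, and put $w_j=\theta_j-\gamma\widehat U_j(\theta_j)$ and $e_j=\|\theta_j-\theta_j^\circ\|$. Write
$$w_j=w_j^\circ+Y_j+E_j,\qquad Y_j=-\gamma\{Z_j(\theta_j)-Z_j^\circ\}.$$
By (5), $\|E_j\|\le\rho e_j$. By Lemma 1(a), with high probability,
$$\|Y_j\|_\infty\le\lambda/4,\qquad\|P_{\mathcal A}Y_j\|\le(1-\rho_1)e_j/2 .$$

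Take $C_3\ge a+1$. Then (10) implies $F_\lambda(w_j^\circ+Y_j)=P_{\mathcal A}(w_j^\circ+Y_j)$. The Lipschitz constant of $F_\lambda$ is $a/(a-1)=\rho_1/\rho$. Therefore
$$e_{j+1}\le\rho_1e_j+(1-\rho_1)e_j/2=\rho_2e_j .$$

Lemma 3 gives $e_0\le\sqrt s\,\lambda$ for large $C_2$. By the choice of $J_1$, we get $e_{J_1-1}\le\lambda/2$, and hence $\|w_{J_1-1}-\xi\|_\infty\le\lambda$. The last thresholding step removes exactly the coordinates outside $\mathcal A$, and $\Pi$ only rescales. ∎

### S4. Proofs of the upper bounds

**Proof of Theorem 1.** Intersect the high-probability events of all epochs. Lemma 2 applies by induction, and the failure probabilities sum to at most $\sum_\ell\delta/(2\ell^2)<\delta$.

Let $\ell\ge1$ be the last epoch completed by batch $b$. Since $\Lambda_i\le\Lambda_{i+1}\le2\Lambda_i$, we have $n_\ell\le t_b\le Cn_\ell$. Also $n_\ell\ge4^\ell$, so $\ell\le\log(et_b)$. It follows that
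$$R_\ell^2\le C\Lambda_\ell/n_\ell\le C\Lambda[b]/t_b.\tag{11}$$
The reported estimate is within $2R_\ell$ of the pilot, so its error is at most $3R_\ell$.

Before the first epoch ends, the error is at most $R$ and $t_b\le C\Lambda_1$. The bound therefore holds then too. ∎

**Proof of Theorem 2.** Since $d_2\le2R$, condition (3) with a large constant ensures that an epoch has been completed. By (11), it also ensures $d_2>4R_\ell/3$. Part (1) follows from Lemmas 2 and 3, because $N\ge c\bar N_b$.

Next, $N'\ge c\bar N_b/\log(2s)$, so (4) implies $d_1\ge C_3\lambda$. By Lemma 4 the supports are exact, and the refits equal the oracle estimates. Lemma 3 with $z=C\zeta$ bounds all oracle errors, with high probability, by
$$C\sqrt{(s+\zeta)/(mn)}\le C\omega\le R_\ell .$$
Every refit is thus within $2R_\ell$ of the corresponding pilots and is reported. This proves part (2).

Part (3) is the second assertion of Lemma 3, with $n_\ell\ge ct_b$. ∎

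**Proof of Proposition 1.** Use $\Lambda^\circ_\ell$ in $n_\ell$ and in $\omega$, and always run Stage I jointly. Replace its first two operations as follows.

Put $V_0=W$. For $i=1,\dots,r$, choose $u_i$ to maximize $\|\widehat\Gamma_3^\top u\|$ over unit vectors of the form $(I-P_{V_{i-1}})v$ with $v$ being $s$-sparse. Set $V_i=V_{i-1}+\operatorname{span}(u_i)$. Let $i^*$ minimize $\|\widehat\Gamma_3^\top u_i\|$, take $W=V_{i^*-1}$, and let $T$ be the union of the supports of its vectors. If some $V_{i-1}$ is all of $\mathbb R^p$, stop and take that space, in which case (9) is trivial.

All candidate vectors have at most $CsK/m$ nonzero entries. By (7), nets, and a union bound over supports, with high probability all of them satisfy
$$\|Z_3^\top u\|\le\nu^\circ:=C\sqrt{(sKL/m+K)/n}\le C\sqrt m\,\omega .$$
The $u_i$ are orthonormal, so $\min_i\|\Gamma^\top u_i\|\le\|\Gamma\|_F/\sqrt r$.

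If $w=(I-P_W)\xi$ is nonzero, then $w/\|w\|$ was a candidate at step $i^*$. Hence
$$\|\Gamma^\top w\|\le(\|\Gamma\|_F/\sqrt r+2\nu^\circ)\|w\|,$$
which gives (9). The remaining arguments use only $\Lambda^\circ_\ell\ge\max(K/m+\zeta_\ell,\ sL_\ell/m)$ and $\Lambda^\circ_\ell\le\Lambda^\circ_{\ell+1}\le2\Lambda^\circ_\ell$, and both hold. ∎

### S5. Proofs of the lower bounds

For $\|\beta\|\le1/2$, take the error variance to be $1-\|\beta\|^2$. By Mehler's formula, the likelihood ratio of one observation with respect to $Q$ is
$$\sum_{d\ge0}\|\beta\|^d\,\mathsf h_d(x^\top\beta/\|\beta\|)\,\mathsf h_d(y),$$
where the $\mathsf h_d$ are the orthonormal Hermite polynomials. The ratio is one if $\beta=0$. The $d$th term has Hermite degree $2d$. For two parameters $\beta,\beta'$, the $d$th terms have inner product $(\beta^\top\beta')^d$ in $L^2(Q)$. The full inner product is therefore $(1-\beta^\top\beta')^{-1}$.

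Let $\theta_S=(\Delta/\sqrt s)1_S$, where $S$ is a uniformly random $s$-subset of $[p]$. For an independent copy $S'$, we have $\theta_S^\top\theta_{S'}=|S\cap S'|\Delta^2/s$. Moreover,
$$\Pr(|S\cap S'|=j)\le\binom sj(s/p)^j\le e^{-hj},\qquad\sum_{j\ge1}e^{-hj/2}=\frac s{\sqrt p-s}\le1 .$$

**Proof of Theorem 3.** First suppose $t\Delta^2\le(\log K)/8$. Take subgroups of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$, with coefficients $(1/2,0,\dots,0)$ and $(1/2+\Delta,0,\dots,0)$ and unit error variance.

Swapping the $i$th members of the two subgroups gives $\lfloor K/2\rfloor$ models with distinct partitions. Each has Kullback–Leibler divergence $t\Delta^2$ from the unswapped model. This calculation uses only $Ex_1^2=1$. Fano's inequality gives
$$\max\Pr(\widehat{\mathcal G}\ne\mathcal G)\ge1-\frac{t\Delta^2+\log2}{\log\lfloor K/2\rfloor}.\tag{12}$$
Since $\lfloor K/2\rfloor\ge\max(4,\sqrt K)$, the right side is at least $1/4$.

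Now suppose $t\Delta^2\le sh/(4m)$. Compare $Q$ with the mixture in which the first $m$ sources have coefficient $\theta_S$ and the others have coefficient zero. Using $(1-z)^{-1}\le e^{2z}$ on $[0,1/4]$,
$$\chi^2=E(1-\theta_S^\top\theta_{S'})^{-mt}-1\le\sum_{j\ge1}e^{-hj}e^{2mtj\Delta^2/s}\le1 .$$
The total variation distance is thus at most $1/2$. The two hypotheses have different partitions, so one of the two error probabilities is at least $1/4$. ∎

**Proof of Theorem 4.** Let $\beta^{(k)}=\sigma_k\theta_S$, where the $\sigma_k$ are independent. Each equals $+1$ or $-1$ with probability $2m/K$ apiece, and equals zero otherwise. Each of the three labels has expected count at least $2m$. By Chernoff's bound, all counts are at least $m$ with probability at least $1-3e^{-m/4}$.

Put $\pi=4m/K$ and
$$\Phi(z)=\Big[1-\pi^2+\frac{\pi^2}2\{(1-z)^{-t}+(1+z)^{-t}\}\Big]^K .$$
This power series has nonnegative coefficients. Let $\Phi_{\le D}$ be its truncation at degree $D$.

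Hermite degrees add across independent observations. Averaging over two independent draws of the parameters, the projection of $dP/dQ$ onto polynomials of degree at most $2D$ therefore has squared norm
$$E\,\Phi_{\le D}(\theta_S^\top\theta_{S'}).$$

Write $(1-z)^{-t}=\sum_ic_iz^i$. The coefficient $c_i$ counts multisets of size $i$ from $t$ objects. Splitting a sorted multiset in half shows that $c_{2i}\le c_i^2$. Hence, for $0\le z<1$,
$$\Phi(z)=\Big(1+\pi^2\sum_{i\ge1}c_{2i}z^{2i}\Big)^K\le\exp\Big[K\pi^2\{(1-z)^{-t}-1\}^2\Big].$$

Take $z_*=1-e^{-\psi/t}$. The definition of $\psi$ gives $\Phi(z_*)\le e^{h/4}$. Since $t\ge\psi$, we also have $z_*\ge\psi/(2t)$.

For $z=j\Delta^2/s$ with $j\ge1$, the assumed bound on $t\Delta^2$ gives $Dz/z_*\le jh/4$. Thus
$$\Phi_{\le D}(z)\le\max(1,z/z_*)^D\,\Phi(z_*)\le e^{jh/4+h/4}\le e^{jh/2}.$$
As $\Phi_{\le D}(0)=1$, the squared norm of the projection is at most $1+s/(\sqrt p-s)$. Subtracting its constant component and applying Cauchy–Schwarz to $f-E_Qf$ proves the theorem. ∎
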